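\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\nstop}{\mathsf{stop}}
\newcommand{\nalarm}{\mathsf{alarm}}
\newcommand{\npar}{\mathsf{par}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\title{Undecidability of global convergence\\ for a reweighted exact penalty iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the exact penalty iteration of Ito and Takeuchi for strictly convex quadratic programs with upper bounds, with unit steps, the Hessian as preconditioner, and exact arithmetic. It converges globally if the Hessian has condition number at most $2$. For one fixed Hessian of condition number below $50$, a fixed penalty parameter and every sufficiently small regularization parameter, global convergence is an undecidable, and in fact $\Pi^1_1$-complete, property of the linear term. The number of steps on the globally convergent instances has no computable bound. The Primal-Dual Active set method solves every problem in the construction in at most $14$ steps.
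\end{abstract}

\section{Introduction}
We study the quadratic program
\begin{equation}\label{QP}
\min_{x\in\R^n}\quad F(x)=\tfrac12(x,Ax)-(b,x)\qquad\mbox{subject to } x\le 0,
\end{equation}
where $A$ is symmetric and positive definite. The exact penalty approach replaces the constraint by the term $\beta\sum_i\max(0,x_i)$. Ito and Takeuchi \cite{IT} smooth this term and compute the minimizer $x_\epsilon$ of
\[
J_\epsilon(x)=F(x)+\beta\sum_i\phi_\epsilon(x_i),\qquad
\phi_\epsilon(s)=\begin{cases}\epsilon/2,& s\le0,\\ s^2/(2\epsilon)+\epsilon/2,&0\le s\le\epsilon,\\ s,&s\ge\epsilon.\end{cases}
\]
Their Algorithm 1 has a step parameter $\alpha$ and a preconditioner $P$. In both of their quadratic test problems they take $\alpha=1$ and $P=A$. For \eqref{QP} the algorithm then reads
\begin{equation}\label{IT}
(A+\beta\chi_\epsilon(x^k))\,x^{k+1}=b,
\end{equation}
where $\chi_\epsilon(x)$ is diagonal, with $i$-th entry $1/\max(\epsilon,x_i)$ if $x_i\ge0$ and $0$ otherwise. We call \eqref{IT} \emph{globally convergent} if $x^k\to x_\epsilon$ for every $x^0\in\R^n$.

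The convergence theorem \cite[Theorem 2]{IT} has two hypotheses. The first is a coercivity condition, which always holds for \eqref{IT}. The second asks that the inactive sets $\cI^k=\{i:x^k_i<0\}$ satisfy
\begin{equation}\label{nest}
\cI^{k+1}\subset\cI^k\quad\mbox{for all sufficiently large }k.
\end{equation}
This is a property of the run. One would like to remove it, or to replace it by an exact condition on the data, and to have a bound on the number of steps.

We show that \eqref{nest} can be removed when the spectral condition number $\cond(A)$ is at most $2$. Our main result is that none of these improvements is possible in the class $\cond(A)<50$. We construct one rational matrix $A$ in this class for which, with $\beta=1$ and any sufficiently small $\epsilon$, the iteration simulates a universal computer whose program is stored in $b$. This has three consequences.
\begin{itemize}
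\item No algorithm can distinguish the vectors $b$ for which \eqref{IT} converges from every point from those for which it diverges from every strictly feasible point.
\item On the globally convergent instances, no computable function of the bit length of $b$ bounds the number of steps needed to reach a certain fixed accuracy.
\item Global convergence is $\Pi^1_1$-complete. The class $\Pi^1_1$ consists of the properties expressed by a universal quantifier over the reals followed by a formula of arithmetic. The definition of global convergence has this form, so no criterion is of lower logical complexity than the definition.
\end{itemize}
The optimization problems themselves are easy. The penalty is exact, strict complementarity holds, and the Primal-Dual Active set method finds the solution in at most $14$ steps from any start. Thus the greater stability that \cite[Section 3]{IT} attributes to Algorithm 1 does not hold problem by problem.

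The Primal-Dual Active set method converges under M-matrix or conditioning hypotheses \cite{HIK,KR}, and its mesh dependence is analyzed in \cite{PH}. It can cycle in dimension three \cite{BG,CHR}, and a cycle of this kind is one component of our example. Exponential lower bounds for other active set methods are given in \cite{BDHM} and its references. For reweighted least squares, a convergent method for exact penalties with a complexity bound is found in \cite{BCWW}, and a failure caused by the update of the smoothing parameter in \cite{ABH}.

The idea of making an optimization method perform a computation appears in \cite{DS,FS,CRW}, where it gives NP- and PSPACE-hardness for the simplex method and for online gradient descent. A method whose state is an active set has finitely many states, so its convergence is decidable. In \eqref{IT} the weights also remember the \emph{size} of each violation, and we use them as unbounded memory. Undecidability is known for piecewise affine maps and recurrent networks \cite{Moore,KCG,SS,BBKPT}, for learning dynamics in games \cite{AFP}, and for closed loops of model predictive control \cite{Lof}. We know of no published result of this kind for a solver applied to a single strictly convex quadratic program. The main obstacle is the symmetry of $A$: every coupling acts in both directions, while an exact simulation needs signals that travel one way.

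Section 2 proves convergence for $\cond(A)\le2$. Section 3 embeds piecewise affine maps in the iteration. Section 4 treats the Primal-Dual Active set method on the same problems, and Section 5 derives the main result.

\section{The iteration and its convergence}
Dividing $F$ by $\beta$ changes neither the iterates nor $\cond(A)$, so we take $\beta=1$ from now on. Norms without a subscript are Euclidean.

\subsection{Dual form}
Let $M=A^{-1}$, $q=Mb$ and $\lambda^k=b-Ax^k$. Then \eqref{IT} is equivalent to
\begin{equation}\label{step}
x^{k+1}=q-M\lambda^{k+1},\qquad
\lambda_i^{k+1}=0\ \ (i\notin\cA^k),\qquad
x^{k+1}_i=t^k_i\lambda^{k+1}_i\ \ (i\in\cA^k),
\end{equation}
with $\cA^k=\{i:x_i^k\ge0\}$ and $t_i^k=\max(\epsilon,x_i^k)$. The Primal-Dual Active set method is \eqref{step} with $t_i^k=0$, an arbitrary $\cA^0$, and $\cA^k=\{i:\lambda_i^k+\gamma x_i^k>0\}$ for $k\ge1$, where $\gamma>0$.

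For any set $S=\cA^k$ and any $t^k\ge0$, system \eqref{step} has a unique solution, determined by $(M_{SS}+\diag t^k)\lambda_S^{k+1}=q_S$. We write $z^k=x^k+\lambda^k$. For both methods,
\begin{equation}\label{sign}
\{i:z_i^k>0\}\subset\cA^k\subset\{i:z_i^k\ge0\}\qquad(k\ge1).
\end{equation}

\subsection{Small condition numbers}
\begin{theorem}\label{thm:pos}
If $\cond(A)\le2$, then \eqref{IT} is globally convergent for all $b$ and all $\beta,\epsilon>0$.
\end{theorem}
\begin{proof}
Let $a$ be the geometric mean of the extreme eigenvalues of $A$. Put $\varphi=\phi_\epsilon-\epsilon/2\ge0$, $d^k=x^{k+1}-x^k$, $\zeta^k=ax^k+\lambda^k$ and $w^k=\zeta^{k+1}-\zeta^k=(aI-A)d^k$. Fix $k\ge2$ and $i\in\cA^k$. Abbreviate $x=x_i^k$, $t=t_i^k$, $\lambda=\lambda_i^{k+1}$ and $y=x_i^{k+1}=t\lambda$, and set
\[
E_i=\varphi(y)-\lambda(y-x).
\]
As in \cite{IT}, the concavity of $s\mapsto\varphi(\sqrt s)$ gives $\varphi(y)\le\varphi(|y|)\le\varphi(x)+(y^2-x^2)/(2t)$. Hence $E_i\le\varphi(x)$.

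Indices that have just become active need a second bound. If $\lambda\le0$, then $E_i=\lambda x-t\lambda^2\le0$. If $\lambda>0$, then either $t=\epsilon$ and $\varphi(y)\le y^2/(2\epsilon)\le\lambda y$, or $t=x$ and $\varphi(y)\le y=\lambda x$. In both cases $E_i\le2\lambda x$. Now suppose $i\notin\cA^{k-1}$. Then $\zeta_i^{k-1}<0$ and $\lambda_i^k=0$, so $ax=\zeta_i^k\le|w_i^{k-1}|$. If $\lambda>0$, we also have $\lambda\le\zeta_i^{k+1}\le|w_i^{k-1}|+|w_i^k|$. Therefore
\[
E_i\le\frac1a\left(3|w_i^{k-1}|^2+|w_i^k|^2\right)\qquad(i\in\cA^k\setminus\cA^{k-1}).
\]
Define
\[
V_k=F(x^k)+\sum_{i\in\cA^{k-1}}\varphi(x_i^k)+\frac3a\|w^{k-1}\|^2 .
\]
Since $F(x^{k+1})-F(x^k)=-(\lambda^{k+1},d^k)-\frac12(Ad^k,d^k)$, the two bounds yield
\[
V_{k+1}-V_k\le-\tfrac12(Ad^k,d^k)+\frac4a\|(aI-A)d^k\|^2.
\]
Each eigenvalue $s$ of $A$ lies in $[a/\sqrt2,a\sqrt2]$, so $\frac4a(a-s)^2\le(6\sqrt2-8)s<0.49\,s$. As $V_k$ is bounded below, $d^k\to0$. Thus $J_\epsilon'(x^k)=-(A+\chi_\epsilon(x^k))d^k\to0$, and strong convexity gives $x^k\to x_\epsilon$.
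\end{proof}

\section{Simulation of piecewise affine maps}
Let $D_1,\dots,D_m\subset\R^d$ be disjoint bounded open boxes with rational corners. Let $f(u)=B_pu+v_p$ on $D_p$, with rational coefficients, and let $f$ be undefined elsewhere. Given $v\in\Q^d$, put
\[
f_\xi=f+\xi v,\qquad \xi\in[\tfrac14,\tfrac13].
\]
The \emph{lifetime} $T_\xi(u)\in\{0,1,\dots,\infty\}$ is the number of times that $f_\xi$ can be applied, starting at $u$. After a dilation we may assume $D_p\subset(-1,1)^d$.

We shall construct $M$ and $q$ so that three steps of \eqref{step} apply $f_\xi$ once. The computation takes place in three layers of variables, of which only one is active at a time. An inactive variable has zero multiplier, so it receives a signal without acting on the sender. The layers are activated in turn by many copies of a three-dimensional cycle, which we call clocks.

\subsection{A network with three layers}
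Let $0<\epsilon\le1$. Put $\sigma(s)=0$ for $s<0$ and $\sigma(s)=1/(1+\max(\epsilon,s))$ for $s\ge0$. The network has layers $L_0,L_1,L_2$, indexed modulo $3$. The output of a node $j$ is written $o_j$ or $o(j)$. The input of a node $i\in L_\ell$ is an affine function
\begin{equation}\label{input}
\theta_i+\sum_{j\in L_{\ell-1}}W_{ij}o_j
\end{equation}
of the outputs of the preceding layer. The nodes and their inputs are as follows, where $0\le i\le d$, $1\le p\le m$ and $1\le j\le2d$:
\[
\begin{array}{c|l|l}
\mbox{layer}&\mbox{node}&\mbox{input}\\ \hline
L_0&\mathsf a_i&u_i+2\\
&\mathsf h_{pj}&h_{pj}(u)\\
&\mathsf r_0&1\\
&\nstop&4\,o(\nalarm)-1\\ \hline
L_1&\mathsf a'_{pi}&3-4\,o(\mathsf a_i)-8\sum_jo(\mathsf h_{pj})\\
&\mathsf r_1&1\\ \hline
L_2&\mathsf a''_{pi}&24\,o(\mathsf a'_{pi})-7\\
&\nalarm&1-8\sum_po(\mathsf a'_{p0})\\
&\npar&0
\end{array}
\]
Here $u_0=0$, and $u=(u_1,\dots,u_d)$ stands for the linear function
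\[
\Lambda(o)=o(\npar)\,v+\sum_p\Big(3\,o(\mathsf a''_{p0})\,v_p+6B_p\big(o(\mathsf a''_{pi})-o(\mathsf a''_{p0})\big)_{i=1}^d\Big).
\]
The $h_{pj}$ are rational affine functions with $D_p=\{u:h_{pj}(u)<0\mbox{ for all }j\}$. They are scaled so that $h_{pj}\le1$ on the bounded set $\cU=[-1,1]^d\cup\Lambda([0,1]^{L_2})$. This defines rational numbers $\theta_i,W_{ij}$ that do not depend on $\xi$ or $\epsilon$. A vector \emph{encodes} $u\in\cU$ if its entries at $\mathsf a_i$, $\mathsf h_{pj}$ and $\mathsf r_0$ are $u_i+2$, $h_{pj}(u)$ and $1$.

\begin{lem}\label{lem:net}
Suppose the inputs of $L_0$ encode $u\in\cU$. Go once around the network, giving each node the output $\sigma(\mbox{input})$, except that $o(\npar)=\xi$. If $u\in\dom f$, the new inputs of $L_0$ encode $f_\xi(u)$ and $\nstop$ has input $-1$. Otherwise $\nstop$ has input $1$.
\end{lem}
\begin{proof}
If $u\notin D_p$, some $\mathsf h_{pj}$ has input in $[0,1]$ and output at least $1/2$. Then all $\mathsf a'_{pi}$ and $\mathsf a''_{pi}$ have output $0$. If $u\in D_p$, all $\mathsf h_{pj}$ have output $0$. The inputs of $\mathsf a_i,\mathsf a'_{pi},\mathsf a''_{pi}$ are then
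\[
u_i+2,\qquad 3-\frac4{u_i+3},\qquad\frac6{u_i+2}-1 .
\]
They exceed $1$, and the outputs are $\frac1{u_i+3}$, $\frac{u_i+3}{4(u_i+2)}$ and $\frac{u_i+2}6$. Hence $\Lambda(o)=\xi v+v_p+B_pu$, and $\nalarm$ has input $-2$ and output $0$. If $u$ lies in no box, $\nalarm$ has input $1$ and output $1/2$.
\end{proof}

\subsection{The clock}
Let
\[
C=\begin{pmatrix}5&4&-2\\4&5&-4\\-2&-4&5\end{pmatrix},\qquad
E=\begin{pmatrix}0&1&-1\\1&0&0\\-1&0&0\end{pmatrix},\qquad
\bar q=\begin{pmatrix}0\\7\\-9\end{pmatrix}.
\]
The eigenvalues of $C$ are $3$ and $6\pm\sqrt{33}$, and they lie in $(1/4,12)$. For $S\subset\{1,2,3\}$, $\eta>0$, $t_j\ge0$ and $\Delta\in\R^3$, consider
\begin{equation}\label{clock}
x=\eta\bar q+\Delta-C\lambda,\qquad\lambda_j=0\ \ (j\notin S),\qquad x_j=t_j\lambda_j\ \ (j\in S).
\end{equation}
For $\Delta=0$ and $t=0$ the solution is given by the following table, where $\lambda=z$ on $S$ and $x=z$ off $S$.
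\[
\begin{array}{c|c|c}
S&z/\eta&\mbox{next active set}\\ \hline
\emptyset\mbox{ or }\{1\}&(0,\ 7,\ -9)&\{1,2\}\mbox{ or }\{2\}\\
\{1,2\}&(-28/9,\ 35/9,\ 1/3)&\{2,3\}\\
\{2,3\}&(-10/3,\ -1/9,\ -17/9)&\emptyset\\
\{2\}&(-28/5,\ 7/5,\ -17/5)&\{2\}\\
\{3\}&(-18/5,\ -1/5,\ -9/5)&\emptyset\\
\{1,3\}&(-6/7,\ 13/7,\ -15/7)&\{2\}\\
\{1,2,3\}&(-10/3,\ 13/3,\ 1/3)&\{2,3\}
\end{array}
\]

\begin{lem}\label{lem:clock}
There is a rational $\delta\in(0,1)$, independent of $\eta$, with the following property. If $\|\Delta\|\le\delta\eta$, the solution of \eqref{clock} satisfies $\|x\|\le700\eta$. If also $t_j\le\delta$ for $j\in S$, every entry of $x/\eta$ and $\lambda/\eta$ is within $1/100$ of its value for $\Delta=0$, $t=0$. In that case any set obeying \eqref{sign} for $z=x+\lambda$ is as listed in the last column.
\end{lem}
\begin{proof}
We have $\|\eta\bar q+\Delta\|\le12.5\eta$, hence $\|\lambda\|\le50\eta$ and $\|x\|\le700\eta$. The pair $(x,\lambda)/\eta$ is a continuous function of $(t,\Delta/\eta)$, which gives the second assertion. The third follows because the nonzero entries of the table have modulus at least $1/9$.
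\end{proof}

We fix $\eta=\delta/700$. The active sets $\emptyset$, $\{1,2\}$, $\{2,3\}$ are called \emph{phases} $0,1,2$. A clock with active set $\{2\}$ is \emph{dead}.

\subsection{The quadratic program}
Let $Q$ be a large integer, and put
\[
Q_0=Q^5,\qquad Q_1=Q^4,\qquad Q_2=Q^3,\qquad N=Q^{12},\qquad\nu=Q^{-13}.
\]
Constants in $O(\cdot)$ depend only on the network.

First apply \eqref{step} in dimension three, with the matrix $C+N\nu E$ and the vector $\hat q=\eta(\nu/2,7,-9)$. Start from the empty active set and use $t_j^k=x_j^k$. Each step has the form \eqref{clock} with $\Delta=O(1/Q)$. By Lemma \ref{lem:clock}, for large $Q$ the iterates $\hat x^1=\hat q$, $\hat x^2$, $\hat x^3$ are in phases $1,2,0$. Let $\hat\lambda^3$ be the last multiplier, and define the positive rational numbers
\[
\mu=-\hat\lambda^3_3,\qquad\epsilon_0=\min(\hat x^1_1,\hat x^1_2,\hat x^2_2,\hat x^2_3).
\]
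Then $\epsilon_0\le\delta$ and
\begin{equation}\label{mu}
|\mu/\eta-17/9|\le1/100,\qquad\hat\lambda_2^3<0,\qquad\hat x^2_3\ge\eta/4.
\end{equation}

The variables of the quadratic program are indexed by the nodes of the network and by the pairs $(c,1),(c,2),(c,3)$ for $1\le c\le N$. We write $x_c,\lambda_c\in\R^3$ for the components belonging to clock $c$. The symmetric matrix $M$ is defined by
\[
\begin{array}{ll}
M_{cc}=C+\nu E,\quad M_{cc'}=\nu E&\mbox{for clocks }c\ne c',\\[4pt]
M_{ii}=1&\mbox{for nodes }i,\\[4pt]
M_{ij}=W_{ij}/Q_{\ell-1}&\mbox{for }i\in L_\ell,\ j\in L_{\ell-1}\setminus\{\mathsf r_0,\mathsf r_1\},\\[4pt]
M_{i,\mathsf r_{\ell-1}}=2(Q_\ell+\theta_i)/Q_{\ell-1}&\mbox{for }i\in L_\ell,\ \ell=1,2,\\[4pt]
M_{i,(c,3)}=(Q_0+\theta_i)/(N\mu)&\mbox{for }i\in L_0\mbox{ and all }c,\\[4pt]
M_{\nstop,(c,1)}=-\nu&\mbox{for all }c.
\end{array}
\]
All entries not determined by these rules and symmetry are zero. Put $q_c=\hat q$ for each clock and $q_i=-Q_\ell$ for $i\in L_\ell$, with the one exception
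\[
q_{\npar}=\vartheta-Q_2,\qquad\vartheta=\frac{1-\xi}{\xi+1/Q_2}\in[1,3].
\]
The number $\vartheta$ is chosen so that $(1-\vartheta/Q_2)/(1+\vartheta)=\xi$. The matrix $M$ is rational and does not depend on $\xi$ or $\epsilon$.

For a solution $(x,\lambda)$ of one step \eqref{step}, define the \emph{outputs} and the \emph{pulses}
\[
o_i=-\lambda_i/Q_\ell\ \ (i\in L_\ell),\qquad
\rho_0=-\frac1{N\mu}\sum_c\lambda_{c3},\qquad\rho_1=2\,o(\mathsf r_0),\qquad\rho_2=2\,o(\mathsf r_1).
\]
The row of $x=q-M\lambda$ that belongs to a node $i\in L_\ell$ is
\begin{equation}\label{node}
z_i=q_i+(Q_\ell+\theta_i)\rho_\ell+\sum_{j\in L_{\ell-1}}W_{ij}o_j+Q_{\ell+1}\sum_{j\in L_{\ell+1}}M_{ij}o_j+\mathbf 1_{i=\nstop}\,\nu\sum_c\lambda_{c1}.
\end{equation}
The rows of clock $c$ have the form \eqref{clock} with
\begin{equation}\label{Delta}
\Delta_c=\Big(\frac{\nu\eta}2+\nu\lambda_{\nstop},\ 0,\ -\sum_{i\in L_0}\frac{Q_0+\theta_i}{N\mu}\lambda_i\Big)-\nu E\sum_{c'}\lambda_{c'} .
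\end{equation}

\begin{lem}\label{lem:est}
For $Q$ large enough, the eigenvalues of $M$ lie in $(1/4,12)$. Moreover, for every $\xi$, every active set and all $t\ge0$, the solution of \eqref{step} satisfies $\|\Delta_c\|\le\delta\eta$ for all $c$, and
\begin{equation}\label{gate}
|z_i/Q_\ell+1-\rho_\ell|<\eta/8<1/10\qquad(i\in L_\ell).
\end{equation}
\end{lem}
\begin{proof}
The entries that couple two nodes are $O(1/Q)$. The block that couples nodes to clocks has norm $O(Q_0/\sqrt N+\nu\sqrt N)=O(1/Q)$, and the terms $\nu E$ together have norm $O(N\nu)=O(1/Q)$. So $M$ is within $O(1/Q)$ of $\diag(C,\dots,C,I)$, which proves the first assertion.

It follows that $\|\lambda\|\le4\|q\|=O(\sqrt N)$ and $\sum_c\|\lambda_c\|=O(N)$. Hence $\rho_0=O(1)$, and \eqref{Delta} gives $\Delta_c=O(1/Q)$.

For $i\in L_\ell$ and $j\in L_{\ell+1}$, the number $Q_{\ell+1}M_{ij}/Q_\ell$ is $O(Q^{-2})$ if $\ell=0,1$, and it is $O(Q_0/Q_2^2)=O(1/Q)$ if $\ell=2$. Thus \eqref{node} gives
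\[
z_i/Q_\ell=-1+\rho_\ell+O\big((1+\|o\|_\infty)/Q\big).
\]
Either $\lambda_i=0$ or $z_i=(1+t_i)\lambda_i$, so $|o_i|\le|z_i|/Q_\ell$. Using this for $\ell=0,1,2$ in turn, we obtain $\|o\|_\infty\le O(1)+O(\|o\|_\infty/Q)$. Therefore $\|o\|_\infty=O(1)$, and \eqref{gate} holds for large $Q$.
\end{proof}

We fix such a $Q\ge2$ and set
\begin{equation}\label{data}
A=M^{-1},\qquad b(\xi)=Aq.
\end{equation}
Then $\cond(A)<48$. In the rest of this section $0<\epsilon\le\epsilon_0$.

\subsection{Analysis of the runs}
Consider a run of either of the two methods \eqref{step}, from an arbitrary start. By Lemmas \ref{lem:clock} and \ref{lem:est}, $\|x_c^k\|\le\delta$ for $k\ge1$. So the table governs every step from a time $k\ge1$. At each time $k\ge2$, every clock is dead or in one of the three phases, and the possible transitions are
\[
0\to1\to2\to0,\qquad0\to\mbox{dead}\to\mbox{dead}.
\]
If clock $c$ is in phase $0$ at time $k$, then \eqref{Delta} gives
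\begin{equation}\label{kill}
z^{k+1}_{c1}=x^{k+1}_{c1}=\nu\Big(\frac\eta2+\lambda^{k+1}_{\nstop}-\sum_{c'}(\lambda^{k+1}_{c'2}-\lambda^{k+1}_{c'3})\Big).
\end{equation}
By \eqref{sign} and \eqref{gate},
\begin{equation}\label{pulse}
\cA^k\cap L_\ell\ne\emptyset\quad\Longrightarrow\quad\rho_\ell^k>9/10\qquad(k\ge1).
\end{equation}
Call a time $k$ \emph{clean} if $\cA^k\subset L_0\setminus\{\nstop\}$, and let $\cA^*=\{(c,2):1\le c\le N\}$. The next lemma shows that the clocks either synchronize or die.

\begin{lem}\label{lem:run}
The following statements hold for both methods.
\begin{enumerate}
\item[(a)] A clock in phase $0$ at a time $k\ge3$ is dead at time $k+1$, unless all clocks are in phase $0$ at time $k$ and $\nstop\notin\cA^k$.
\item[(b)] If one clock is dead at a time $k\ge3$, all are dead at time $k+3$. If all are dead at a time $k\ge3$, then $\cA^j=\cA^*$ for $j\ge k+2$.
\item[(c)] Either some clock is dead at time $8$, or one of the times $5,6,7$ is clean.
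\end{enumerate}
\end{lem}
\begin{proof}
Call $k\ge2$ a \emph{beat} if more than half of the clocks are in phase $0$ at time $k$. Two majorities share a clock, so distinct beats are at least $3$ apart. For $k\ge3$, only clocks in phase $2$ at time $k-1$ contribute to $\rho_0^k$, and these are in phase $0$ at time $k$. By \eqref{mu} and Lemma \ref{lem:clock}, each contributes less than $1.02/N$. Hence $\rho_0^k<1.02$, and $\rho_0^k<0.51$ if $k$ is not a beat. For $\ell=1,2$, a nonzero $\rho_\ell^k$ requires $\mathsf r_{\ell-1}\in\cA^{k-1}$. With \eqref{pulse} this gives
\begin{equation}\label{beat}
k\ge3+\ell,\quad\cA^k\cap L_\ell\ne\emptyset\quad\Longrightarrow\quad k-\ell\mbox{ is a beat}\qquad(\ell=0,1,2).
\end{equation}

(a) Suppose $\nstop\in\cA^k$. Then $k$ is a beat and $k+1$ is not. By \eqref{gate}, $0\le x^k_{\nstop}\le z^k_{\nstop}\le Q_0/8$ and $z^{k+1}_{\nstop}\le-Q_0/3$. So
\[
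\lambda^{k+1}_{\nstop}=z^{k+1}_{\nstop}/(1+t^k_{\nstop})\le-1 .
\]
If $\nstop\notin\cA^k$, this multiplier is $0$. By the table, $\lambda^{k+1}_{c'2}-\lambda^{k+1}_{c'3}$ is $0$ if $c'$ is in phase $0$ at time $k$, and it is at least $\eta$ otherwise. Now apply \eqref{kill}.

(b) Every living clock is in phase $0$ at one of the times $k,k+1,k+2$, and then (a) applies. Once all clocks are dead there are no more beats, and \eqref{beat} gives the second statement.

(c) Suppose no clock is dead at time $8$. The first clock is in phase $0$ at some $k\in\{5,6,7\}$ and survives. By (a), all clocks are then in phase $0$ and $\nstop\notin\cA^k$. Since $k$ is a beat, $k-1$ and $k-2$ are not. By \eqref{beat}, $k$ is clean.
\end{proof}

\begin{lem}\label{lem:round}
Let $k\ge0$ be clean. For both methods and $\ell=1,2,3$, at time $k+\ell$ all clocks are in phase $\ell$ and all active nodes lie in $L_\ell$, with $\ell$ read modulo $3$. For the iteration \eqref{IT}, the vector $x^{k+3}$ encodes some $u'\in\cU$, and:
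\begin{enumerate}
\item[(a)] if $\cA^k=\emptyset$, then $u'=0$ and $k+3$ is clean;
\item[(b)] if $x^k$ encodes $u\in\dom f$, then $u'=f_\xi(u)$ and $k+3$ is clean;
\item[(c)] if $x^k$ encodes $u\in\cU\setminus\dom f$, then $\nstop\in\cA^{k+3}$.
\end{enumerate}
\end{lem}
\begin{proof}
No clock variable is active at time $k$, so the table applies even if $k=0$. Since $\nstop\notin\cA^k$, we have $x^{k+1}_{c1}=\nu\eta/2$ and $x^{k+1}_{c2}=7\eta$ for all $c$. So the clocks pass through phases $1,2,0$. In particular $\rho_0^{k+1}=\rho_0^{k+2}=0$, and by \eqref{pulse} the layer $L_0$ is inactive at times $k+1$ and $k+2$. Hence $L_1$ is inactive at times $k+2$ and $k+3$. As $L_1$ is inactive at times $k$ and $k+2$, the layer $L_2$ is inactive at times $k+1$ and $k+3$. This proves the first statement.

Now consider \eqref{IT}. The clocks are coupled to no nodes outside $L_0$, so in the second and third steps their equations contain no nonzero node multiplier. By uniqueness all clocks take the same values, which solve the three-dimensional system with matrix $C+N\nu E$. Because $\epsilon\le\epsilon_0$, these values are $\hat x^2$ and $\hat x^3$. Therefore $\rho_0^{k+3}=1$ exactly.

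At each of the times $k,k+1,k+2$, no active node is coupled to another active index. Its multiplier is thus $q_j/(1+t_j)$. Every node $j\ne\npar$ therefore has output $\sigma(x_j)$, where $x_j$ is its value before the step. The output of $\npar$ lies in $[0,1]$, and it equals $\xi$ if $x_{\npar}=\vartheta$.

In the step that leads to time $k+\ell$, the layers $L_\ell$ and $L_{\ell+1}$ have zero multipliers, and for $\ell=3$ so do the indices $(c,1)$. So \eqref{node} becomes
\[
x_i^{k+\ell}=q_i+(Q_\ell+\theta_i)\rho_\ell^{k+\ell}+\sum_{j\in L_{\ell-1}}W_{ij}o_j^{k+\ell}\qquad(i\in L_\ell).
\]
When the pulse is $1$, this is the input \eqref{input}, except that $\npar$ receives the value $\vartheta$. For $\ell=3$ the pulse is $1$, so $x^{k+3}$ encodes $u'=\Lambda(o^{k+3})\in\cU$.

If $\cA^k=\emptyset$, then \eqref{pulse} shows that no node is active at times $k+1$ and $k+2$. Then $o^{k+3}=0$, which gives (a). If $x^k$ encodes a point, then $x^k_{\mathsf r_0}=1$, so $\rho_1^{k+1}=1$, $x^{k+1}_{\mathsf r_1}=1$ and $\rho_2^{k+2}=1$. Parts (b) and (c) now follow from Lemma \ref{lem:net}.
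\end{proof}

\begin{theorem}\label{thm:sim}
Let $A$ and $b=b(\xi)$ be given by \eqref{data}, and let $\beta=1$ and $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] Each run of \eqref{IT} either reaches $x_\epsilon$ in finitely many steps, or has no limit and violates \eqref{nest}.
\item[(b)] The iteration is globally convergent if and only if $T_\xi(u)<\infty$ for all $u\in\R^d$.
\item[(c)] A run with $x^0<0$ converges if and only if $T_\xi(0)<\infty$. It satisfies $\|x^k-x_\epsilon\|\ge\eta$ for all integers $1\le k\le3T_\xi(0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose a clock is dead at some time $k\ge3$. By Lemma \ref{lem:run}(b) the active set is eventually $\cA^*$. The corresponding block of $M$ is $5I$, so from then on $x^{j+1}_{c2}=7\eta\,t/(5+t)\le t/2$, where $t=\max(\epsilon,x^j_{c2})$. After finitely many steps all these $t$ equal $\epsilon$ and the iterate is constant. A fixed point of \eqref{IT} solves $J_\epsilon'(x)=0$.

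Otherwise the clocks cycle forever, which violates \eqref{nest}. After a step from phase $0$, $1$ or $2$, the number $x_{c3}/\eta$ is within $1/100$ of $-9$, $1/3$ or $0$, respectively. So the run has no limit.

(b) In a divergent run no clock dies, so there is a clean time $k\ge5$ by Lemma \ref{lem:run}(c). By Lemmas \ref{lem:round} and \ref{lem:run}(a), all the times $k+3j$ are clean. By Lemma \ref{lem:round}(b) and (c), the points encoded at the times $k+3,k+6,\dots$ form an infinite orbit of $f_\xi$. Conversely, let $T_\xi(u)=\infty$. Choose $x^0$ that encodes $u$ and has all remaining entries equal to $-1$. Then all times $3j$ are clean, and the run diverges.

(c) Here $\cA^0=\emptyset$. By Lemma \ref{lem:round}, the time $3j+3$ is clean and $x^{3j+3}$ encodes $f_\xi^j(0)$ for all integers $0\le j\le T_\xi(0)$. If the lifetime is infinite, the clocks cycle forever. If it is finite, $\nstop$ is active at time $3T_\xi(0)+6$ and the clocks die. In the constant run $x^k=x_\epsilon$ the clocks must be dead, so $(x_\epsilon)_{c3}/\eta$ is within $1/100$ of $-17/5$. Comparison with the three values in (a) gives the lower bound.
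\end{proof}

\section{Comparison with the Primal-Dual Active set method}
The Primal-Dual Active set method enforces the active constraints exactly. Its pulse $\rho_0$ is therefore slightly too strong, and this stops the clocks.

\begin{theorem}\label{thm:pdas}
For the data \eqref{data} and any $\xi\in[\frac14,\frac13]$, the Primal-Dual Active set method solves \eqref{QP} in at most $14$ steps from any initial active set. The solution is strictly complementary, and all its multipliers are smaller than $1$.
\end{theorem}
\begin{proof}
We claim that all clocks are dead at time $11$. By Lemma \ref{lem:run}(b) and (c), we may assume that some $k\in\{5,6,7\}$ is clean. By Lemma \ref{lem:round}, at time $k+2$ each clock has active set $S=\{2,3\}$ and $L_0$ is inactive. Since $E_{SS}=0$,
\[
C_{SS}(\lambda_c^{k+3})_S=\hat q_S=\big(C_{SS}+\diag(\hat x_2^2,\hat x_3^2)\big)\hat\lambda^3_S,\qquad
C_{SS}^{-1}=\frac19\begin{pmatrix}5&4\\4&5\end{pmatrix}.
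\]
With \eqref{mu} this gives $-\lambda_{c3}^{k+3}\ge\mu(1+\frac59\hat x_3^2)\ge\mu(1+\eta/8)$. So $\rho_0^{k+3}\ge1+\eta/8$, and \eqref{gate} yields $\nstop\in\cA^{k+3}$. By Lemma \ref{lem:run}(a), all clocks are dead at time $k+4\le11$.

Lemma \ref{lem:run}(b) now gives $\cA^{13}=\cA^{14}=\cA^*$, so $(x^{14},\lambda^{14})$ satisfies the optimality conditions of \eqref{QP}. The multipliers on $\cA^*$ equal $7\eta/5$. Off $\cA^*$ the entries of $x^{14}$ are negative, by the table and by \eqref{gate} with $\rho_\ell=0$.
\end{proof}

\section{Application to the global convergence problem}
We use two classical facts. The first is that counter machines simulate Turing machines \cite{Minsky}. A counter machine has finitely many states and nonnegative integer counters. An instruction increments a counter, or decrements it with a branch on zero, or halts. We also allow an instruction that reads the next bit of an input stream and branches on it. Simulating a universal Turing machine gives one such machine $U$ that, started with $e$ in its first counter and $0$ in the others, executes step by step the $e$-th Turing program with a one-way input stream.

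The second fact is Kleene's theorem that the set of indices of primitive recursive trees on $\mathbb N$ without an infinite path is $\Pi^1_1$-complete under many-one reductions \cite[Chapter 16]{Rogers}. Its use for dynamical questions follows \cite{Harel}.

We draw the stream from a number $y\in(0,1)$. If $y<1/2$, the bit is $0$ and $y$ becomes $2y$. If $y>1/2$, the bit is $1$ and $y$ becomes $2y-1$. An attempt to read at $y=1/2$ stops the machine. Let
\[
H=\{e:\ U\mbox{ stops on }(e,y)\mbox{ for every }y\in(0,1)\}.
\]

\begin{lem}\label{lem:mach}
The set $H$ is $\Pi^1_1$-hard. Moreover, there are $f$ and $v$ as in Section 3 such that, for $\xi=\xi_e=(3+2^{-e})/12$ and every $e\ge0$:
\begin{enumerate}
\item[(a)] all lifetimes $T_\xi(u)$ are finite if and only if $e\in H$;
\item[(b)] $T_\xi(0)$ is at least the running time of $U$ on $(e,1/3)$.
\end{enumerate}
\end{lem}
\begin{proof}
Given a primitive recursive tree, let program $e$ cut the stream into maximal blocks of equal bits, of lengths $n_1+1,n_2+1,\dots$, and halt as soon as $(n_1,\dots,n_j)$ leaves the tree. It runs forever exactly when $y$ is not dyadic and $(n_j)$ is a path. Every sequence $(n_j)$ arises from a nondyadic $y$. So $e\in H$ exactly when the tree has no infinite path.

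Let $U$ have states $1,\dots,K$, initial state $1$, and counters $c_1,\dots,c_r$. Represent a configuration by
\[
w=(\mbox{state},2^{-c_1},\dots,2^{-c_r},y')\in D=(\tfrac12,K+1)\times(0,2)^r\times(0,1),
\]
where $y'$ is the unread part of the stream. One step of $U$ is then given by a map $g$ that is rational and affine on each of finitely many disjoint open boxes in $D$. State $i$ is recognized by the interval $(i-\frac12,i+\frac12)$, a zero test by $(0,\frac34)$ and $(\frac34,2)$, and a bit by $(0,\frac12)$ and $(\frac12,1)$. On each box the new state is constant, and each counter coordinate is kept, halved or doubled. Halting states have no box. The initial configuration on $(e,y)$ is $\iota(2^{-e},y)$, where $\iota(\zeta,y)=(1,\zeta,1,\dots,1,y)$.

To control all starting points, we restart the machine with a growing time budget, an idea taken from \cite{BBKPT}. Let $u=(w,s,\tau,y,\zeta)\in\R^d$ and $v=(0,\dots,0,12)$. For $\tau,y\in(0,1)$ and $\zeta\in(0,2)$, put
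\[
f(u)=\begin{cases}
(g(w),\,2s,\,\tau,\,y,\,-3),&w\in\dom g,\ \ 0<s<\frac12,\\[2pt]
(\iota(\zeta,y),\,\tau,\,\tau/2,\,y,\,-3),&w\in D,\ \ \frac12<s<1.
\end{cases}
\]
On the further box $(-\frac12,\frac12)^d$, let $f$ be the constant $(\iota(1,\frac13),\frac23,\frac13,\frac13,-3)$. After one application of $f_\xi$ we have $\zeta=2^{-e}$ and the state coordinate is at least $1$. Both remain so, and $y$ no longer changes.

In an infinite orbit $s$ cannot double forever, so the second rule is used infinitely often and $\tau\to0$. Hence the orbit contains arbitrarily long runs of $g$ from $\iota(2^{-e},y)$, and $e\notin H$.

Conversely, consider the orbit of $(\iota(1,y),\frac23,\frac13,y,2^{-e})$. Here $s$ always has the form $2^j/3$ with an integer $j\le1$, so it is never $1/2$. The orbit can therefore end only when a run of $g$ from $\iota(2^{-e},y)$ ends. Its lifetime is at least the running time of $U$ on $(e,y)$. This completes (a). For $y=1/3$ the starting point is $f_\xi(0)$, which proves (b).
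\end{proof}

\begin{theorem}\label{thm:main}
There exist $n$, a symmetric positive definite $A\in\Q^{n\times n}$ with $\cond(A)<50$, numbers $\epsilon_0,\eta>0$, and a bounded computable sequence $b_0,b_1,\ldots\in\Q^n$ such that the following hold for $\beta=1$ and every $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] For each $b_e$ the penalty is exact, the solution of \eqref{QP} is strictly complementary, and the Primal-Dual Active set method finds it in at most $14$ steps from any start. A run of \eqref{IT} converges if and only if it satisfies \eqref{nest}.
\item[(b)] From a Turing machine one can compute an index $e$ with the following property. If the machine never halts on the empty tape, \eqref{IT} with $b=b_e$ diverges from every $x^0<0$. If it halts after $T$ steps, \eqref{IT} is globally convergent, but
\[
\|x^k-x_\epsilon\|\ge\eta\qquad\mbox{for all }x^0<0\mbox{ and }1\le k\le T.
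\]
\item[(c)] If $\epsilon$ is rational, the set of $b\in\Q^n$ for which \eqref{IT} is globally convergent is $\Pi^1_1$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Section 3 to the map of Lemma \ref{lem:mach}, and put $b_e=b(\xi_e)$. Part (a) follows from Theorems \ref{thm:sim}(a) and \ref{thm:pdas}, since the penalty is exact when $\beta$ exceeds all multipliers.

By Theorem \ref{thm:sim}(b) and Lemma \ref{lem:mach}(a), the iteration is globally convergent for $b_e$ if and only if $e\in H$. For (b), let $e$ be the program that runs the given machine and never reads the stream. Then $e\in H$ if and only if the machine halts. The assertions about $x^0<0$ follow from Theorem \ref{thm:sim}(c) and Lemma \ref{lem:mach}(b).

Hardness in (c) follows from that of $H$. For membership, note that $\|J_\epsilon'(x^k)\|<1/j$ is a Boolean combination of rational polynomial inequalities in $x^0$, which can be computed from $b$, $k$ and $j$. Convergence to $x_\epsilon$ is therefore an arithmetical property of $b$ and the digits of $x^0$. Global convergence adds one universal quantifier over $x^0$.
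\end{proof}

\begin{cor}
Fix the matrix $A$ of Theorem \ref{thm:main}, $\beta=1$, and a rational $\epsilon\in(0,\epsilon_0]$.
\begin{enumerate}
\item[(a)] No condition on $b\in\Q^n$ that is expressible in first-order arithmetic, and in particular no decidable one, is necessary and sufficient for the global convergence of \eqref{IT}.
\item[(b)] For every computable $\Phi:\mathbb N\to\mathbb N$ there is $b\in\Q^n$, of bit length $\langle b\rangle$, such that \eqref{IT} is globally convergent and $\|J_\epsilon'(x^k)\|\ge\eta/12$ for all $x^0<0$ and $1\le k\le\Phi(\langle b\rangle)$.
\end{enumerate}
\end{cor}
\begin{proof}
A $\Pi^1_1$-complete set is not arithmetical \cite[Chapter 16]{Rogers}, which gives (a). For (b), some halting machine in Theorem \ref{thm:main}(b) has $T\ge\Phi(\langle b_e\rangle)$, since otherwise the halting problem would be decidable. The eigenvalues of $A$ exceed $1/12$, so $\|J_\epsilon'(x)\|\ge\|x-x_\epsilon\|/12$.
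\end{proof}

\begin{rem}
(1) Replacing $(A,b_e)$ by $(\beta A,\beta b_e)$ gives Theorem \ref{thm:main} for any prescribed rational $\beta>0$.

\noindent(2) The results concern exact arithmetic, $\alpha=1$ and $P=A$. They say nothing about other choices of $\alpha P$, or about the line search variant \cite[Algorithm 2]{IT}. The dimension $n$ is fixed but very large.

\noindent(3) The constants $2$ and $50$ have not been optimized. We do not know the condition number at which global convergence first fails, or whether undecidability begins at the same value.
\end{rem}

\end{document}
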